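\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title[Algebraic Bounds on Divergence Measures]{Optimal Rates for Algebraic Bounds on Logarithmic Divergence Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Taneja's refinement inequalities bound the \textit{Jensen-Shannon divergence}, the \textit{J-divergence} and the \textit{arithmetic-geometric mean divergence} by measures that contain no logarithm. We determine how fast such bounds can improve with their algebraic complexity. We allow every symmetric measure defined, in the variable $4pq/(p+q)^2$, by an equation of degree at most $d$ with polynomial coefficients of degree at most $N$. For fixed $d$ and $N\to\infty$, the best constant in front of a given remainder is
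\[
\exp\Big(-2\pi\sqrt{\alpha\lfloor (d+1)^2/4\rfloor N}+O(\ln N)\Big).
\]
The remainder is assumed to behave like a power at both ends, and $\alpha$ is an explicit exponent, assumed positive. The error term is $O(1)$ if $d$ is odd or $d=2$. For the Jensen-Shannon divergence with a Hellinger remainder, a proof by comparison of second derivatives needs asymptotically at least twice the optimal $N$.
\end{abstract}

\maketitle

\section{Introduction}

Fix $n\geqslant2$ and write
\[
\Gamma_n=\Big\{P=(p_1,\dots,p_n)\ \Big|\ p_i>0,\ \sum_{i=1}^np_i=1\Big\}.
\]
We are concerned with two groups of symmetric measures of $P,Q\in\Gamma_n$.

\bigskip
\textbf{$\bullet$ Logarithmic Measures}
\begin{align*}
I(P\|Q)&=\frac12\sum_{i=1}^n\Big[p_i\ln\frac{2p_i}{p_i+q_i}+q_i\ln\frac{2q_i}{p_i+q_i}\Big],\\
J(P\|Q)&=\sum_{i=1}^n(p_i-q_i)\ln\frac{p_i}{q_i},\qquad
T(P\|Q)=\sum_{i=1}^n\frac{p_i+q_i}{2}\ln\frac{p_i+q_i}{2\sqrt{p_iq_i}}.
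\end{align*}
These are the \textit{Jensen-Shannon divergence}, Jeffreys' \textit{J-divergence} and Taneja's \textit{arithmetic-geometric mean divergence}.

\bigskip
\textbf{$\bullet$ Non-Logarithmic Measures}
\begin{align*}
h(P\|Q)&=\frac12\sum_{i=1}^n(\sqrt{p_i}-\sqrt{q_i})^2,&
\Delta(P\|Q)&=\sum_{i=1}^n\frac{(p_i-q_i)^2}{p_i+q_i},\\
\Psi(P\|Q)&=\sum_{i=1}^n\frac{(p_i-q_i)^2(p_i+q_i)}{p_iq_i},&
D^*(P\|Q)&=\sum_{i=1}^n\frac{(p_i-q_i)^4}{(p_iq_i)^{3/2}}.
\end{align*}
These are the \textit{Hellinger discrimination}, the \textit{triangular discrimination}, the \textit{symmetric $\chi^2$-divergence} and a remainder introduced by Dragomir et al. \cite{dsb}.

\bigskip
Taneja \cite{tan1} proved that $\frac14\Delta\leqslant I\leqslant h\leqslant\frac18J\leqslant T\leqslant\frac1{16}\Psi$, and refined this chain by comparing the differences of its members. With $D_{h\Delta}=h-\frac14\Delta$ and $D_{\Psi\Delta}=\frac1{16}\Psi-\frac14\Delta$, the results of \cite{tan1} and \cite{dsb} include
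\begin{equation}\label{old}
\big|I-\tfrac14\Delta\big|\leqslant\tfrac23D_{h\Delta},\qquad
\big|T-\tfrac14\Delta\big|\leqslant\tfrac12D_{\Psi\Delta},\qquad
|J-2\Delta|\leqslant\tfrac16D^*.
\end{equation}
Each of these has the form
\begin{equation}\label{form}
|X(P\|Q)-R(P\|Q)|\leqslant\varepsilon\,W(P\|Q)\quad\text{for all }P,Q\in\Gamma_n,
\end{equation}
where $X$ is logarithmic, $R$ is algebraic and $W$ is a remainder.

Longer chains, with measures containing further square roots, appear in \cite{tan2,tan3}. Tops{\o}e \cite{top} expanded $I$ in a series of rational measures, whose partial sums have error of order $1/N$. For a fixed finite list of divergences, sharp inequalities are studied in \cite{gss,hv,sv}.

Here we let $R$ range over all algebraic measures of \textit{type} $(d,N)$. This means that the defining equation has degree at most $d$ and coefficients of degree at most $N$; see Section 2. Put
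\begin{equation}\label{mu}
\mu=\mu_d=\Big\lfloor\frac{(d+1)^2}{4}\Big\rfloor=1,\,2,\,4,\,6,\,9,\dots
\end{equation}
We show that, for fixed $d$, the best $\varepsilon$ in (\ref{form}) is $e^{-2\pi\sqrt{\alpha\mu N}}$, up to a bounded factor if $d$ is odd or $d=2$, and up to a power of $N$ otherwise (Theorem \ref{main}). The remainder must behave like a power at both ends, and the exponent $\alpha$ determined by $X$ and $W$ must be positive. In (\ref{old}) it equals $1$, $1$ and $\frac32$. We also show that the method of \cite{tan1} cannot reach this rate for $X=I$, $W=h$ (Theorem \ref{method}).

The main step is to solve the same problem for $\ln x$ on $(0,1]$ with the weight $x^\alpha$. For $d=1$ this is rational approximation, and we claim no novelty. There the root-exponential rate goes back to Newman \cite{new}, exact orders for Markov functions are due to Andersson \cite{and}, and Stahl \cite{sta} found the exact asymptotics for $x^\alpha$. For larger $d$, the closest work we know is the Hermite-Pad\'e approximation of the logarithm at a regular point, as in Mahler \cite{mah}. We know of no earlier determination of the optimal rate up to the singularity for $d\geqslant2$.

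\section{Csisz\'ar's $f$-Divergence and Algebraic Measures}

Csisz\'ar's measure \cite{csi} with generating function $f$ is $\sum_iq_if(p_i/q_i)$. We consider normalized symmetric generating functions, that is, $f(1)=0$ and $f(x)=xf(1/x)$. Convexity is not required. Such a function can be written as
\[
f(x)=\frac{1+x}{2}\,\phi\Big(\frac{4x}{(1+x)^2}\Big),\qquad\phi:(0,1]\to\mathbb R,\quad\phi(1)=0,
\]
and the measure is then
\begin{equation}\label{prof}
R(P\|Q)=\sum_{i=1}^n\frac{p_i+q_i}{2}\,\phi(v_i),\qquad v_i=\frac{4p_iq_i}{(p_i+q_i)^2}.
\end{equation}
We write $f=f_R$, $\phi=\phi_R$ and call $\phi_R$ the \textit{profile} of $R$. The next statement is the symmetric case of functional domination \cite{sv}.

\begin{proposition}\label{point}
The inequality (\ref{form}) holds if and only if $|\phi_X-\phi_R|\leqslant\varepsilon\phi_W$ on $(0,1]$.
\end{proposition}

\begin{proof}
Sufficiency follows from (\ref{prof}). For necessity take $P=(\frac{1+u}2,\frac{1-u}2)$ and $Q=(\frac{1-u}2,\frac{1+u}2)$, dividing the last atom into equal parts if $n>2$. Then every $v_i$ equals $1-u^2$.
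\end{proof}

A real function $g$ on an interval is \textit{of type} $(d,N)$ if $K(x,g(x))=0$ there for some real polynomial $K(x,y)\not\equiv0$ of degree at most $N$ in $x$ and at most $d$ in $y$. We do not assume that $g$ is continuous, so it may jump from one root to another. A measure is of type $(d,N)$ if its profile is.

Affine changes of $x$ preserve the type. Let $a\not\equiv0$, $b$ and $k$ be real polynomials of degree at most $M$, with $k$ free of zeros on the interval. The polynomial $a^dK(x,(ky-b)/a)$ shows that
\begin{equation}\label{rule}
g\text{ of type }(d,N)\ \Longrightarrow\ \frac{ag+b}{k}\text{ of type }(d,N+dM).
\end{equation}

\begin{example}[Non-logarithmic measures]\label{ex1}
We have
\begin{gather*}
\phi_\Delta=2(1-v),\qquad\phi_\Psi=\frac{8(1-v)}v,\qquad\phi_h=1-\sqrt v,\\
\phi_{D_{h\Delta}}=\frac{(1-\sqrt v)^2}{2},\qquad
\phi_{D_{\Psi\Delta}}=\frac{(1-v)^2}{2v},\qquad
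\phi_{D^*}=\frac{16(1-v)^2}{v^{3/2}}.
\end{gather*}
Thus $\Delta$ and $\Psi$ are of type $(1,1)$, and $h$ is of type $(2,1)$. The seventh measure of \cite{tan2} has profile $1-\sqrt{(1+\sqrt v)/2}$ and is of type $(4,1)$.
\end{example}

\begin{example}[Logarithmic measures]\label{ex2}
With $u=\sqrt{1-v}$,
\[
\phi_I=\frac{v\ln v}{2(1+u)}+u\ln(1+u),\quad
\phi_J=-2u\ln v+4u\ln(1+u),\quad
\phi_T=-\frac{\ln v}{2}.
\]
In each case
\begin{equation}\label{ab}
\phi_X(v)=v^\beta a(v)\ln v+b(v),
\end{equation}
where $\beta=1$ for $I$ and $\beta=0$ for $J$ and $T$. The functions $a,b$ are bounded and holomorphic in $|v|<1$, and $a$ has no zero on $[0,\frac12]$. The Taylor coefficients of $\phi_X$ at $v=1$ are bounded, since
\[
\phi_T=\sum_{j\geqslant1}\frac{(1-v)^j}{2j},\qquad
\phi_J=\sum_{j\geqslant1}\frac{4(1-v)^j}{2j-1},\qquad
\phi_I=\tfrac14\phi_J-\phi_T.
\]
\end{example}

From now on $d\geqslant1$ and $\alpha>0$ are fixed, and $s=\sigma+i\tau$. The positive constants $c,C$ may change from line to line. They depend only on $d$ and $\alpha$, and in Section 5 also on $X$ and $W$.

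\section{A Lower Bound for the Logarithm}

\begin{theorem}\label{lower}
For all large $N$, every function $g$ of type $(d,N)$ on $(0,1]$ satisfies
\[
\sup_{0<x\leqslant1}x^\alpha|\ln x-g(x)|\geqslant c\,e^{-2\pi\sqrt{\alpha\mu N}}.
\]
\end{theorem}

The proof needs three propositions. As in \cite{new}, we bound a logarithmic integral of the error. Let $K$ be the polynomial belonging to $g$, and put
\begin{gather*}
F(s)=K(e^s,s),\qquad U(s)=\ln\max_{|\lambda|\leqslant1}|K(e^s,s+\lambda)|,\\
V(s)=\max_{m\in\mathbb Z,\ 0\leqslant m\leqslant\tau/\pi}\ln|F(s-2\pi im)|\qquad(\tau\geqslant0).
\end{gather*}
The function $F$ is entire, real on the real axis, and not identically zero. The function $V$ takes in one more branch of the logarithm each time $\tau$ increases by $\pi$. It is in the spirit of Baernstein's star function \cite{bae}.

\begin{proposition}\label{sub}
The function $U$ is subharmonic in the plane, and $V$ is subharmonic for $\tau>0$. Both $e^U$ and $e^V$ are continuous and at least $|F|$. For a constant $C_0$ depending only on $d$,
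\begin{align}
|U(s+2\pi i)-U(s)|&\leqslant C_0,\label{per}\\
V(s)&\leqslant U(s)+C_0&&(0\leqslant\tau\leqslant(d+2)\pi),\label{below}\\
V(s)&\geqslant U(s)-C_0&&(d\pi\leqslant\tau\leqslant(d+2)\pi),\label{contact}
\end{align}
outside the discrete set where $U=-\infty$.
\end{proposition}

\begin{proof}
The function $e^U$ is the maximum modulus over a compact family of entire functions, which gives the first assertions about $U$.

Let $V_k=\max_{0\leqslant m\leqslant k}\ln|F(s-2\pi im)|$. This function is subharmonic, and $V=V_k$ for $k\pi\leqslant\tau<(k+1)\pi$. On the line $\tau=k\pi$, $k\geqslant1$, we have $s-2\pi ik=\bar s$, and $|F(\bar s)|=|F(s)|$. Hence $V=V_{k-1}$ on that line, while $V\geqslant V_{k-1}$ near it. So $e^V$ is continuous across the line, and $V$ has the sub-mean-value property there.

Finally, $F(s-2\pi im)$ is the value at $\lambda=-2\pi im$ of the polynomial $\lambda\mapsto K(e^s,s+\lambda)$. Replacing $s$ by $s+2\pi i$ translates this polynomial by $2\pi i$. For $\tau\geqslant d\pi$, at least $d+1$ of its values enter $V$. Thus (\ref{per})--(\ref{contact}) follow from the equivalence of norms on polynomials of degree at most $d$.
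\end{proof}

In the rest of this section $L=2\pi\sqrt{\mu N/\alpha}$. Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ that is positive exactly on $(-2,1)$, equals $1$ on $[-1,0]$, and is convex near $-2$ and near $1$. Then $\chi(\sigma)=\chi_0(\sigma/L)$ satisfies
\begin{equation}\label{chi}
\int\chi\leqslant3L,\qquad|\chi''|\leqslant CL^{-2},\qquad-\chi''\leqslant CL^{-2}\chi.
\end{equation}

\begin{proposition}\label{mass}
For $|\tau|\leqslant(d+2)\pi$ we have
\[
\int\chi''(\sigma)U(\sigma+i\tau)\,d\sigma\leqslant N+C.
\]
\end{proposition}

\begin{proof}
For $\xi\ne0$,
\[
\big|\ln|e^s-\xi|-\max(\sigma,\ln|\xi|)\big|\leqslant-\ln\big(1-e^{-|\sigma-\ln|\xi||}\big),
\]
and the right side has integral $\pi^2/3$ in $\sigma$. Therefore
\[
\int\chi''\ln|e^s-\xi|\,d\sigma\leqslant\chi(\ln|\xi|)+CL^{-2}\leqslant1+CL^{-2}.
\]
For $\xi=0$ the integral vanishes. Since $N\leqslant CL^2$, every complex polynomial $p\not\equiv0$ of degree at most $N$ satisfies
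\begin{equation}\label{poly}
\int\chi''\ln|p(e^s)|\,d\sigma\leqslant N+C.
\end{equation}

Write $K=\sum_{j=0}^dk_j(x)y^j$ and $U_0(s)=\frac12\ln\sum_j|k_j(e^s)|^2$. Up to an additive constant, $U_0$ is the average of $\ln|\sum_jz_jk_j(e^s)|$ over the unit sphere of $\mathbb C^{d+1}$. As $\int\chi''=0$, the bound (\ref{poly}) also holds for $U_0$.

Translation by $\pm s$ has norm at most $C(1+|s|)^d$ on polynomials of degree at most $d$. So $|U-U_0|\leqslant C\ln(2+|s|)$, and replacing $U_0$ by $U$ changes the integral by $O(L^{-1}\ln L)$.
\end{proof}

\begin{proposition}\label{mean}
For all large $N$,
\[
\int_{-L}^0\big(U(\sigma)-\ln|F(\sigma)|\big)\,d\sigma\leqslant2\pi^2\mu N+CL.
\]
\end{proposition}

\begin{proof}
Write $\overline Y(\tau)=\int\chi(\sigma)Y(\sigma+i\tau)\,d\sigma$. The singularities of $U$ and $V$ are isolated and at most logarithmic, so $\overline U$ and $\overline V$ are finite and continuous. If $Y$ is subharmonic, then $\overline Y''\geqslant-\int\chi''Y\,d\sigma$ in the sense of distributions.

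Put $\tau_1=d\pi$, $\tau_2=(d+2)\pi$ and $w=U-V+C_0$. By (\ref{below}), $w\geqslant0$ for $0\leqslant\tau\leqslant\tau_2$. Let $\Lambda$ be the maximum of $\overline w$ on $[0,\tau_2]$. We have $\int\chi''V=\int\chi''U-\int\chi''w$. So Proposition \ref{mass} and (\ref{chi}) give
\[
\overline U''\geqslant-N-C\ \text{ on }(-\pi,\tau_2),\qquad
\overline V''\geqslant-N'\ \text{ on }(0,\tau_2),
\]
where $N'=N+C+C\Lambda L^{-2}$.

By (\ref{per})--(\ref{contact}), both $\overline V(\tau_1)$ and $\overline V(\tau_2)$ equal $\overline U(\tau_1)+O(L)$. The function $\overline V(\tau)+\frac12N'(\tau-\tau_1)(\tau-\tau_2)$ is convex. To the left of $\tau_1$ it lies above its secant through $\tau_1$ and $\tau_2$. Hence
\begin{equation}\label{one}
\overline U(\tau_1)-\overline V(\tau)\leqslant\tfrac12N'(\tau_1-\tau)(\tau_2-\tau)+CL\qquad(0\leqslant\tau\leqslant\tau_1).
\end{equation}

Each $\tau\in[0,\tau_1]$ lies in an interval of length $2\pi$ inside $[-\pi,\tau_1]$ whose ends are congruent to $\tau_1$ modulo $2\pi$. At these ends $\overline U=\overline U(\tau_1)+O(L)$. The bound on $\overline U''$ then gives
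\begin{equation}\label{two}
\overline U(\tau)-\overline U(\tau_1)\leqslant\tfrac12\pi^2N+CL\qquad(0\leqslant\tau\leqslant\tau_1).
\end{equation}
If $d$ is even and $\tau=0$, the term $\frac12\pi^2N$ can be omitted, by (\ref{per}).

Add (\ref{one}) and (\ref{two}), and note that $\overline w\leqslant CL$ on $[\tau_1,\tau_2]$. This gives $\Lambda\leqslant C(N+L+\Lambda L^{-2})$. For large $N$ it follows that $\Lambda=O(L^2)$, and so $N'=N+O(1)$. Taking $\tau=0$, we obtain
\[
\overline U(0)-\overline V(0)\leqslant CL+\tfrac12\pi^2N\cdot
\begin{cases}d(d+2),&d\text{ even},\\ d(d+2)+1,&d\text{ odd}.\end{cases}
\]
The last factor is $4\mu$ in both cases. On the real axis $U\geqslant V=\ln|F|$, and $\chi=1$ on $[-L,0]$. The result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $\varepsilon$ be the supremum, which we may assume finite. For $\sigma\leqslant0$ the polynomial $\lambda\mapsto K(e^\sigma,\sigma+\lambda)$ has the root $\lambda_0=g(e^\sigma)-\sigma$, and $|\lambda_0|\leqslant\varepsilon e^{-\alpha\sigma}$. We have $|F(\sigma)|\leqslant2|\lambda_0|e^{U(\sigma)}$, by Schwarz's lemma if $|\lambda_0|\leqslant1$ and trivially otherwise. Proposition \ref{mean} now yields
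\[
L\ln\frac1{2\varepsilon}-\frac{\alpha L^2}2\leqslant2\pi^2\mu N+CL=\frac{\alpha L^2}{2}+CL.
\]
Thus $\varepsilon\geqslant ce^{-\alpha L}$, and $\alpha L=2\pi\sqrt{\alpha\mu N}$.
\end{proof}

\section{Algebraic Functions Attaining the Rate}

Write $B_N=C$ if $d$ is odd or $d=2$, and $B_N=N^C$ if $d\geqslant4$ is even.

\begin{theorem}\label{upper}
For all large $N$ there is a real-analytic function $g$ of type $(d,N)$ on $(0,1]$ such that
\[
\sup_{0<x\leqslant1}x^\alpha|\ln x-g(x)|\leqslant B_N\,e^{-2\pi\sqrt{\alpha\mu N}}.
\]
\end{theorem}

We first build a periodic function and truncate it to a polynomial. Then we locate the required root, treating odd and even $d$ separately. In this section $L$ is a large free parameter, and
\[
\rho=\frac{\alpha}{12\pi^2\mu},\qquad\gamma=\frac\alpha\mu\leqslant\alpha,\qquad j_0=\lceil\alpha\rceil.
\]
The index $m$ runs over the integers congruent to $d+1$ modulo $2$. Define
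\begin{equation}\label{theta}
H(\lambda)=\prod_{|m|<d}(\lambda-i\pi m),\qquad
\mathcal K(s,y)=\sum_me^{\rho(s+i\pi m)^3}H(y-s-i\pi m).
\end{equation}
Here $H$ is a real polynomial of degree $d$. With a quadratic exponent in place of the cubic one, $\mathcal K$ is the kind of theta series that D'Hoker and Phong \cite{dp} use for Calogero-Moser spectral curves. The cubic exponent plays the part of the tapering of poles in rational approximation \cite{hht}.

\begin{proposition}\label{trunc}
Let $Y$ be holomorphic and $2\pi i$-periodic for $\sigma>0$, real on the real axis, and such that $|Y(s)|\leqslant C\sigma^de^{\rho\sigma^3}$ for $\sigma\geqslant1$. Put $A_1=\alpha+3\pi^2\rho+1$ and
\begin{equation}\label{nu}
\nu=\big\lceil3\rho(L+1)^2+(A_1+1)L\big\rceil=\frac{\alpha L^2}{4\pi^2\mu}+O(L).
\end{equation}
There is a real polynomial $p$ of degree at most $\nu$, divisible by $x^{j_0}$, such that
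\[
|Y(s)-p(e^s)|\leqslant Ce^{\rho\sigma^3-A_1\sigma}\qquad(2\leqslant\sigma\leqslant L).
\]
\end{proposition}

\begin{proof}
Expand $Y=\sum_{j\in\mathbb Z}y_je^{js}$, where the $y_j$ are real, and keep the terms with $j_0\leqslant j\leqslant\nu$. Cauchy's estimate on $\sigma=1$ bounds the sum over $j<j_0$ by $Ce^{j_0\sigma}$, which is small enough. Cauchy's estimate on $\sigma=L+1$ bounds the sum over $j>\nu$ by
\[
CL^de^{\rho(L+1)^3-\nu(L+1-\sigma)}\leqslant CL^de^{\rho\sigma^3-(A_1+1)L}.
\]
Here we used $(L+1)^3-\sigma^3\leqslant3(L+1)^2(L+1-\sigma)$ and $L+1-\sigma\geqslant1$.
\end{proof}

Since $|e^{\rho s^3}|=e^{\rho\sigma^3-3\rho\sigma\tau^2}$, the proposition applies to each coefficient of $\mathcal K$ as a polynomial in $y$. Let $K(x,y)$ be the resulting real polynomial. It has degree at most $\nu$ in $x$ and at most $d$ in $y$. Put
\[
G(s,\lambda)=\frac{K(e^s,s+\lambda)}{A(s)},\qquad
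A(s)=\begin{cases}e^{\rho s^3},&d\text{ odd},\\2e^{\rho s^3-3\pi^2\rho s},&d\text{ even}.\end{cases}
\]

We work in the rectangle $\Omega=\{2\leqslant\sigma\leqslant L,\ |\tau|\leqslant1/L\}$, with $|\lambda|\leqslant2$. There
\begin{equation}\label{term}
e^{\rho(s+i\pi m)^3-\rho s^3}=\exp\big(-3\pi^2\rho m^2s+3i\pi\rho ms^2-i\pi^3\rho m^3\big)
\end{equation}
has modulus at most $e^{-3\pi^2\rho m^2\sigma+C|m|}$. The truncation contributes $O(e^{-\alpha\sigma})$ to $G$. Let $G_0$ be the contribution to $G$ of the terms of (\ref{theta}) with $|m|\leqslant1$. Then
\begin{equation}\label{G}
G(s,\lambda)=G_0(s,\lambda)+O(e^{-\gamma\sigma}),\qquad G(s,0)=O(e^{-\alpha\sigma}).
\end{equation}
For the second estimate, note that the terms with $|m|<d$ vanish at $\lambda=0$. The first surviving terms have $|m|=d+1$. Their exponent is $3\pi^2\rho(d+1)^2=\alpha$ for odd $d$, and $3\pi^2\rho((d+1)^2-1)=\alpha$ for even $d$.

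\begin{proposition}\label{odd}
Let $d$ be odd. There are a constant $\sigma_0$ and, for large $L$, a real-analytic function $\lambda$ on $[\sigma_0,L]$ such that
\[
K(e^\sigma,\sigma+\lambda(\sigma))=0,\qquad|\lambda(\sigma)|\leqslant Ce^{-\alpha\sigma}.
\]
Moreover $K\not\equiv0$.
\end{proposition}

\begin{proof}
Here $G_0=H(\lambda)$, and $H(\lambda)/\lambda$ has no zero in $|\lambda|\leqslant1$. By (\ref{G}) and Schwarz's lemma,
\[
G(s,\lambda)=G(s,0)+\lambda\big(H(\lambda)/\lambda+O(e^{-\gamma\sigma})\big).
\]
For $\sigma\geqslant\sigma_0$, Rouch\'e's theorem gives exactly one root in the unit disc, and the display shows that it is $O(e^{-\alpha\sigma})$. Being simple and unique, it is holomorphic in $s$ and real for real $s$.
\end{proof}

For even $d$ a second real root passes the small root about $N$ times. At such a passage the two branches can exchange roles or leave the real axis. We correct $K$ so that every passage is an exact crossing.

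\begin{proposition}\label{even}
Let $d$ be even and $\sigma_0=(20/\gamma)\ln L$. For large $L$ there are a real polynomial $\widetilde K\not\equiv0$, of degree at most $\nu$ in $x$ and $d$ in $y$, and a real-analytic function $\lambda$ on $[\sigma_0+2,L-2]$ such that
\[
\widetilde K(e^\sigma,\sigma+\lambda(\sigma))=0,\qquad|\lambda(\sigma)|\leqslant CL^6e^{-\alpha\sigma}.
\]
\end{proposition}

\begin{proof}
Put $\theta(s)=3\pi\rho s^2-\pi^3\rho$ and $H_0(\lambda)=\prod_{j=1}^{d/2-1}(\lambda^2+4\pi^2j^2)$. Since $H(\lambda\mp i\pi)=\lambda H_0(\lambda)(\lambda\mp i\pi d)$, we have
\[
G_0(s,\lambda)=\lambda H_0(\lambda)(\lambda\cos\theta+\pi d\sin\theta).
\]

\textit{Step 1: the crossing points.} Apply Proposition \ref{trunc} to
\[
Y(s)=\sum_m\exp\big(\rho(s+i\pi m)^3-(s+i\pi m)/2\big).
\]
By (\ref{term}), the resulting polynomial $p$ satisfies
\[
S(s):=\frac{e^{s/2}p(e^s)}{A(s)}=\sin\theta(s)+O(L^{-20})\qquad(s\in\Omega,\ \sigma\geqslant\sigma_0).
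\]
Choose zeros $\sigma_1\in[\sigma_0+1,\sigma_0+2]$ and $\sigma_2\in[L-2,L-1]$ of $\cos\theta$, and let
\[
\Omega'=\{\sigma_1\leqslant\sigma\leqslant\sigma_2,\ |\tau|\leqslant1/(2L)\}.
\]
In $\Omega'$ the imaginary part of $\theta$ is bounded and $c\ln L\leqslant|\theta'|\leqslant CL$. By Cauchy's estimate, $S'=\theta'\cos\theta+O(L^{-19})$ there.

The zeros of $\sin\theta$ in $\Omega$ are real and at least $c/L$ apart. For $s\in\Omega'$, $|\sin\theta(s)|$ is at least $c\sigma$ times the distance from $s$ to these zeros. By Rouch\'e's theorem, $S$ has one simple real zero $s_k$ within $L^{-19}$ of each zero of $\sin\theta$ in $\Omega'$. There are $O(L^2)$ of them. The discs $\mathbb D_k=\{|s-s_k|\leqslant L^{-2}\}$ are disjoint and lie in $\Omega'$. Outside their interiors, $|S|\geqslant L^{-2}$ in $\Omega'$. In $\mathbb D_k$,
\begin{equation}\label{disc}
S(s)=S'(s_k)(s-s_k)(1+o(1)),\qquad\cos^2\theta=1+o(1),
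\end{equation}
and $1\leqslant|S'(s_k)|\leqslant CL$. All estimates are uniform in $k$.

\textit{Step 2: a family of corrections.} Write $\alpha-\frac12=j+\delta$ with $j\in\mathbb Z$ and $0\leqslant\delta<1$. Put
\[
\ell_k(s)=e^{-\alpha s}\,\frac{S(s)\,e^{\delta(s-s_k)}}{S'(s_k)\,(e^{s-s_k}-1)}.
\]
With $x=e^s$, the product $A\ell_k$ is a real multiple of $x^{-j}p(x)/(x-e^{s_k})$. Since $-1\leqslant j\leqslant j_0$, this is a polynomial of degree at most $\nu$. We have $\ell_k(s_k)=e^{-\alpha s_k}$, and $\ell_k(s_l)=0$ for $l\ne k$. From $|S(s)|\leqslant C\min(1,L|s-s_k|)$ we get $|\ell_k|\leqslant CLe^{-\alpha\sigma}$ in $\Omega'$.

For real $t=(t_k)$ with all $|t_k|\leqslant L$, let $G_t=G+\sum_kt_k\ell_k$. Then $AG_t=K_t(e^s,s+\lambda)$ for a real polynomial $K_t$ of the required degrees. Uniformly in $t$, for $s\in\Omega'$ and $|\lambda|\leqslant2$,
\begin{gather}
G_t(s,\lambda)=\lambda H_0(\lambda)(\lambda\cos\theta+\pi dS)+O(L^{-16}),\label{Gt}\\
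G_t(s,0)=O(L^4e^{-\alpha\sigma}),\qquad G_t(s_k,0)=e^{-\alpha s_k}(t_k+O(1)).\label{Gt0}
\end{gather}
In particular $K_t\not\equiv0$.

\textit{Step 3: the choice of $t$.} Put $c_0=\pi dH_0(0)>0$. Let $s\in\Omega'$ lie outside the open discs, and let $|\lambda|\leqslant L^{-10}$. By (\ref{Gt}) and Schwarz's lemma,
\[
G_t(s,\lambda)=G_t(s,0)+c_0\lambda S(s)\big(1+O(L^{-8})\big).
\]
Since $G_t(s,0)=O(L^{-16})$ and $|S|\geqslant L^{-2}$, there is exactly one root in $|\lambda|<L^{-10}$. It satisfies
\begin{equation}\label{root}
\lambda_t(s)=-\frac{G_t(s,0)}{c_0S(s)}\big(1+O(L^{-8})\big)=O(L^6e^{-\alpha\sigma}).
\end{equation}
This root is holomorphic in $s$, continuous in $t$, and symmetric under conjugation. By (\ref{disc}), (\ref{Gt0}) and the residue theorem,
\begin{equation}\label{res}
\frac1{2\pi i}\oint_{\partial\mathbb D_k}\lambda_t(s)\,ds=-\frac{e^{-\alpha s_k}}{c_0S'(s_k)}\big(t_k+O(1)\big).
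\end{equation}
The left side is real, and has opposite signs on the faces $t_k=\pm L$ of the cube. By the Poincar\'e-Miranda theorem \cite{mir}, continuous functions with this sign property have a common zero. Fix $t$ for which all the integrals (\ref{res}) vanish.

\textit{Step 4: continuation through the discs.} In $\mathbb D_k$ we have $S=O(1/L)$. By (\ref{Gt}), the function $G_t(s,\cdot)$ has exactly two roots $\lambda_1,\lambda_2$ in the unit disc. Their power sums are contour integrals over $|\lambda|=1$. So $\Sigma=\lambda_1+\lambda_2$ and $Z=(\lambda_1-\lambda_2)^2$ are holomorphic on $\mathbb D_k$, and
\[
Z=(\pi dS/\cos\theta)^2+O(L^{-16}).
\]
By (\ref{disc}),
\[
Z=\big(\pi dS'(s_k)\big)^2(s-s_k)^2(1+o(1))\qquad(L^{-3}\leqslant|s-s_k|\leqslant L^{-2}).
\]
Hence $Z$ has two zeros $z,z'$ in $\mathbb D_k$, both within $L^{-3}$ of $s_k$. By the maximum principle, $Z=(s-z)(s-z')\zeta(s)^2$ with $\zeta$ holomorphic and $\zeta=\pi dS'(s_k)(1+o(1))$ on $\mathbb D_k$.

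On the circle $\partial\mathbb D_k$ we have, with a fixed sign,
\[
2\lambda_t=\Sigma\pm\zeta\sqrt{(s-z)(s-z')}.
\]
Shrink the contour in (\ref{res}) onto the segment $[z,z']$. This gives
\[
(z-z')^2\int_{-1}^1\sqrt{1-\xi^2}\;\zeta\Big(\frac{z+z'}2+\xi\,\frac{z-z'}2\Big)\,d\xi=0.
\]
The integral is not zero, because $\zeta$ is nearly constant. So $z=z'$, and $\frac12(\Sigma\pm(s-z)\zeta)$ continues $\lambda_t$ holomorphically through $\mathbb D_k$. The continuation remains a root, and is real on the real axis. By the maximum principle it is $O(L^6e^{-\alpha\sigma})$. Take $\widetilde K=K_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Propositions \ref{odd} and \ref{even} give a root with $|\lambda(\sigma)|\leqslant Be^{-\alpha\sigma}$ on $[\ln B,L-2]$. Here $1\leqslant B\leqslant C$ for odd $d$, and $1\leqslant B\leqslant L^C$ for even $d$. For $0<x\leqslant1$ put
\[
\eta=Be^{3-L},\qquad\sigma=L-3+\ln(x+\eta),\qquad z=\frac\eta{x+\eta}.
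\]
Then $\sigma\in[\ln B,L-2]$ for large $L$. The function
\[
g(x)=\sigma+\lambda(\sigma)-(L-3)-\sum_{j=1}^{j_0}\frac{z^j}j
\]
is real-analytic, and of type $(d,\nu+dj_0)$ by (\ref{rule}). Since $\ln x=\ln(x+\eta)+\ln(1-z)$,
\[
x^\alpha|\ln x-g(x)|\leqslant Be^{-\alpha(L-3)}+x^\alpha z^{j_0}\ln(1+\eta/x).
\]
With $\xi=x/\eta$, the last term is $\eta^\alpha\xi^\alpha(1+\xi)^{-j_0}\ln(1+1/\xi)\leqslant C\eta^\alpha$. So the error is at most $CB^{1+\alpha}e^{-\alpha L}$. By (\ref{nu}), we have $\nu+dj_0\leqslant N$ if $L=2\pi\sqrt{\mu N/\alpha}-C$ with $C$ large enough. This proves the theorem for $d\ne2$.

For $d=2$, apply the case $d=1$ with $2\alpha$ in place of $\alpha$. It gives a rational function $p/q$ of degree at most $N$. Put $g(x)=2p(\sqrt x)/q(\sqrt x)$. The polynomial
\[
\big(q(\sqrt x)y-2p(\sqrt x)\big)\big(q(-\sqrt x)y-2p(-\sqrt x)\big)
\]
shows that $g$ is of type $(2,N)$. Its error is at most $Ce^{-2\pi\sqrt{2\alpha N}}$, and $\mu_2=2$.
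\end{proof}

\section{Limits of the Refinement Inequalities}

Let $\varepsilon_{d,N}(X,W)$ be the infimum of the numbers $\varepsilon$ for which (\ref{form}) holds with some measure $R$ of type $(d,N)$.

\begin{theorem}\label{main}
Let $X$ be one of $I,J,T$. Let $W$ be a symmetric measure such that
\begin{equation}\label{W}
c\,v^{-\kappa}(1-v)^r\leqslant\phi_W(v)\leqslant C\,v^{-\kappa}(1-v)^r\qquad(0<v\leqslant1)
\end{equation}
for some $\kappa\geqslant0$ and some integer $r\geqslant1$. Put $\alpha=\kappa+1$ if $X=I$ and $\alpha=\kappa$ otherwise, and assume that $\alpha>0$. Then for each fixed $d\geqslant1$ and all large $N$,
\[
c\,e^{-2\pi\sqrt{\alpha\mu_dN}}\leqslant\varepsilon_{d,N}(X,W)\leqslant B_N\,e^{-2\pi\sqrt{\alpha\mu_dN}},
\]
where $B_N=C$ if $d$ is odd or $d=2$, and $B_N=N^C$ otherwise. The upper bound is achieved with a real-analytic profile.
\end{theorem}

By Proposition \ref{point}, the theorem follows from the two propositions below. In both we use (\ref{ab}), so that $\kappa=\alpha-\beta$. Let $M=\lceil4\pi\sqrt{\alpha\mu N}\,\rceil$. Then
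\begin{equation}\label{M}
2^{-M}=o\big(e^{-2\pi\sqrt{\alpha\mu N}}\big),\qquad\sqrt{N+O(M)}=\sqrt N+O(1).
\end{equation}
Let $a_M,b_M$ be the Taylor polynomials of degree $M$ of $a,b$ at $0$, and let $t_M$ be that of $\phi_X$ at $1$. All the coefficients are bounded, by Example \ref{ex2}. So on $(0,1)$ we have $|a_M|\leqslant C/(1-v)$ and
\begin{equation}\label{tay}
|\phi_X-v^\beta a_M\ln v-b_M|\leqslant\frac{Cv^M}{1-v},\qquad|\phi_X-t_M|\leqslant\frac{C(1-v)^M}v.
\end{equation}

\begin{proposition}\label{divlow}
Let $\alpha>0$ be arbitrary and $N$ large. If $\phi$ is of type $(d,N)$ and $|\phi_X-\phi|\leqslant\varepsilon v^{\beta-\alpha}$ on $(0,\frac12]$, then $\varepsilon\geqslant ce^{-2\pi\sqrt{\alpha\mu N}}$.
\end{proposition}

\begin{proof}
For large $N$ we have $|a_M|\geqslant c$ on $[0,\frac12]$. The function $g=(\phi-b_M)/(v^\beta a_M)$ is of type $(d,N+d(M+1))$. By (\ref{tay}),
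\[
v^\alpha|\ln v-g(v)|\leqslant C(\varepsilon+2^{-M})\qquad(0<v\leqslant\tfrac12).
\]
Apply Theorem \ref{lower} to $g(x/2)+\ln2$ and use (\ref{M}).
\end{proof}

\begin{proposition}\label{divup}
Under the assumptions of Theorem \ref{main}, there is a real-analytic $\phi$ of type $(d,N)$ on $(0,1]$ such that
\[
|\phi_X-\phi|\leqslant B_N\,e^{-2\pi\sqrt{\alpha\mu N}}\,v^{-\kappa}(1-v)^r.
\]
\end{proposition}

\begin{proof}
Take $g$ of type $(d,N-d(2M+1))$ from Theorem \ref{upper}, and put
\[
\phi=\omega\,(v^\beta a_Mg+b_M)+(1-\omega)\,t_M,\qquad\omega=\frac{(1-v)^M}{(1-v)^M+v^M}.
\]
By (\ref{rule}), $\phi$ is of type $(d,N)$. We have $0\leqslant\omega\leqslant1$, $\omega\leqslant(2(1-v))^M$ and $1-\omega\leqslant(2v)^M$. So (\ref{tay}) gives
\[
|\phi_X-\phi|\leqslant\frac{C\omega}{1-v}\,v^\beta|\ln v-g|+C\,\frac{(2v(1-v))^M}{v(1-v)}.
\]
For $M>r$ we have $\omega\leqslant2^{r+1}(1-v)^{r+1}$, and the last term is at most $C2^{-M}(1-v)^r$. Now use Theorem \ref{upper} and (\ref{M}).
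\end{proof}

\begin{remark}\label{deg}
Under the same assumptions and for fixed $d$, the least $N$ for which (\ref{form}) can hold with a given $\varepsilon$ is
\[
(1+o(1))\,\frac{\ln^2(1/\varepsilon)}{4\pi^2\alpha\mu_d}\qquad(\varepsilon\to0).
\]
\end{remark}

The inequalities of \cite{tan1} are proved by comparing second derivatives of generating functions. A proof of (\ref{form}) that adds and chains such comparisons establishes the stronger statement $|f_X''-f_R''|\leqslant\varepsilon f_W''$. For $X=I$ and $W=h$ this costs a factor of at least $\sqrt2$ in the exponent.

\begin{theorem}\label{method}
Fix $d\geqslant1$ and let $N$ be large. Let $R$ be of type $(d,N)$, with $f_R$ twice differentiable and $|f_I''-f_R''|\leqslant\varepsilon f_h''$ on $(0,\infty)$. Then
\[
\varepsilon\geqslant c\,e^{-\pi\sqrt{2\mu_dN}}.
\]
\end{theorem}

\begin{proof}
For each measure put $\psi(u)=\phi(1-u^2)$, where $u=(x-1)/(x+1)$. Then $f''(x)=2\psi''(u)/(1+x)^3$. Let $E=\psi_I-\psi_R$. Both functions $\varepsilon\psi_h\pm E$ are even and convex, and hence nondecreasing on $[0,1)$. Thus
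\[
|E(u')-E(u)|\leqslant\varepsilon\big(\sqrt{1-u^2}-\sqrt{1-u'^2}\big)\qquad(0\leqslant u<u'<1).
\]
So $E$ has a finite limit $E_1$ at $1$, and $|\phi_I-(\phi_R+E_1)|\leqslant\varepsilon\sqrt v$. Apply Proposition \ref{divlow} with $\beta=1$ and $\alpha=\frac12$.
\end{proof}

\begin{remark}
For $W=h$, $D_{h\Delta}$, $\frac14\Delta$ or $I$ we have $0\leqslant f_W''\leqslant f_h''$ by \cite{tan1}, and Theorem \ref{main} applies to $X=I$ with $\alpha=1$. For these remainders, comparison of second derivatives therefore needs asymptotically at least twice the degree in Remark \ref{deg}.
\end{remark}

\section{Final Comments}

\begin{itemize}
\item[(i)] For the three inequalities in (\ref{old}), Theorem \ref{main} and Example \ref{ex1} give, for fixed $d$,
\begin{align*}
\ln\varepsilon_{d,N}(I,D_{h\Delta})&=-2\pi\sqrt{\mu_dN}+O(\ln N),\\
\ln\varepsilon_{d,N}(T,D_{\Psi\Delta})&=-2\pi\sqrt{\mu_dN}+O(\ln N),\\
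\ln\varepsilon_{d,N}(J,D^*)&=-\pi\sqrt{6\mu_dN}+O(\ln N).
\end{align*}
The first formula also holds for the best relative error $\varepsilon_{d,N}(I,I)$. The error terms are $O(1)$ if $d$ is odd or $d=2$.

\item[(ii)] For $d=2$ our profiles are rational in $\sqrt v$. So the measures that are rational in $p+q$ and $\sqrt{pq}$, a class containing all the non-logarithmic measures of \cite{tan1}, attain the optimal order among all quadratic ones.

\item[(iii)] Higher roots are not optimal in the same way. By the case $d=1$ of Theorems \ref{lower} and \ref{upper}, rational functions of degree $N$ in $x^{1/d}$ approximate the logarithm with weighted error of exact order $e^{-2\pi\sqrt{\alpha dN}}$. They are of type $(d,N)$, but $d<\mu_d$ for every $d\geqslant3$.

\item[(iv)] We have not determined whether the factor $N^C$ is needed for even $d\geqslant4$, or what happens when $d$ grows with $N$. The lower bounds hold whether or not $f_R$ is convex. We do not claim that the measures constructed in Proposition \ref{divup} are convex.
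\end{itemize}

\end{document}
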